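\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\col}{\operatorname{col}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\R}{\mathbb{R}}

\title{Globally stable realization of passive designs for floating-capacitor converters:\\ Apparent energy, decentralization and saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a small-signal control design can be given a large-signal stability certificate without changing its small-signal response. We consider averaged lossless bridges with floating capacitors, in constant or periodic operation, and linear designs of any order that are detectable and passive at the bridge ports. The certificate asks for a unique periodic response on every dissipative, linear, time-periodic circuit, and for recovery of the capacitor energies after a disturbance. There are four results. First, each design assigns to each capacitor an explicit \emph{apparent energy}. Second, no controller can realize the design with this certificate unless the design is decentralized and each apparent energy lies between the energy needed for modulation and the energy actually stored. Third, these conditions are sufficient, apart from a boundary case. We construct a saturated controller that is incrementally passive and makes the operating trajectory globally exponentially stable on every such circuit that supports it, provided the capacitors are precharged to an explicit reserve, which is zero for the usual passivity-based designs. Fourth, we obtain a proportional--resonant controller for the modular multilevel converter under which every unsaturated periodic solution is globally exponentially stable and exactly free of prescribed current harmonics.
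\end{abstract}

\noindent\textbf{Abbreviations:} PBC, passivity-based control; GES, globally exponentially stable; MMC, modular multilevel converter.

\section{Introduction}

\subsection{Motivation}
There are two ways to certify a converter that will be connected to an unknown grid. One linearizes about the operating trajectory and shapes the impedance until it is passive. This leaves much freedom to the designer, and band-limited versions of it appear in grid codes \cite{Harnefors16,Huang}. It says nothing about faults or saturation. The other uses the energy of the nonlinear model, as PID passivity-based control (PBC) does. It gives global results, but for one family of controllers.

Zonetti, Bergna-Diaz, Ortega and Monshizadeh \cite{ZBOM} ask what the second approach really gains over the first, given that the changes made in practice tend to void its proofs. They find that a wrong reference makes the PID-PBC settle at a multiple $\gamma x_\star$ of the intended state. They modify the controller to address this effect, slow convergence and saturation, and they name the modular multilevel converter (MMC) as a next target.

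This suggests a more general question. \emph{Given any passive linear design, is there a nonlinear controller that has exactly this linearization, respects the modulation limits and is globally stable on every passive circuit?} We answer it, apart from a boundary case, for converters with floating capacitors. These include the MMC, the static compensator and the back-to-back converter. The answer depends on the factor $\gamma$, which turns out to be a feature of every controller with such a certificate.

\subsection{Existing literature}
Control based on the energy of the increment goes back to Sanders and Verghese \cite{SV}, and the PI-PBC to \cite{Perez,Hernandez}. It was extended to time-varying references in \cite{Cisneros}, and applied to the MMC there and in \cite{Bergna}. These two results need a reference that solves the circuit equations, and they leave the input unconstrained. Other stability results for specific MMC control schemes are given in \cite{Harnefors15,Reyes}. The paper \cite{ZBOM} allows inexact references, for constant sources, under a rank condition or under gain conditions that involve the losses.

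Local and global controllers can be united for a given plant \cite{TK,AP}. Here the circuit and the steady state are unknown, so the relevant property is incremental passivity \cite{PM,CvdS}. That property is restrictive: even nonlinear capacitors and inductors fail to have it \cite{SCF}.

Our proofs use several known ideas. Returning the power of a virtual resistor to a store is the principle of the loss-free resistor \cite{Singer} and of energy tanks \cite{DS}. Which linear controllers can power themselves is studied in \cite{LS}. Our saturation is a form of the conditioning technique \cite{Hanus}. That stability in every passive environment forces passivity is the theme of \cite{CH,KvdS}. To our knowledge, the conditions obtained below are new, and so is an incrementally passive, saturated realization of a general passive design.

\subsection{Contributions}
We consider averaged lossless bridges, each with its own floating capacitor, connected through inductors to a dissipative linear circuit. The period of the operating trajectory is known. The linear design is detectable and passive at the bridge ports, with a smooth quadratic storage function.
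\begin{itemize}
\item[C1)] We show that the design has one scaling mode per capacitor. The storage of this mode, the \emph{apparent energy}, differs from the energy of the capacitor by a constant, the \emph{reserve}.
\item[C2)] We show that a controller with a unique periodic response on every such circuit has a steady-state response that is decentralized and scales with the sources. If the capacitor energies also recover from disturbances, then the reserve is nonnegative and the apparent energy alone suffices to synthesize the port voltage. No structure is assumed of the controller.
\item[C3)] We prove the converse when the last condition holds strictly and the capacitors initially hold at least their reserve. The controller is explicit and does not depend on the circuit. It makes the operating trajectory globally exponentially stable (GES) whenever the circuit supports it. For arbitrary bounded sources, it keeps all states bounded and makes the circuit forget its initial condition. Theorem~\ref{thm:main} combines C2 and C3.
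\item[C4)] We apply the construction to the arm-averaged MMC with a zero-sequence current path. Every unsaturated periodic solution is then GES and free of the selected harmonics.
\end{itemize}
Converters whose capacitor is also an external port, such as the boost converter, enter only in open loop, as part of the circuit.

Section~\ref{sec:model} gives the model and the definitions. Section~\ref{sec:limits} proves necessity. Section~\ref{sec:design} constructs the controller, and Section~\ref{sec:ges} proves its stability. Sections~\ref{sec:app} and~\ref{sec:concl} contain applications and conclusions.

\medskip\noindent\textbf{Notation.} The Euclidean norm is $|\cdot|$, and $\col$ stacks vectors. For periodic signals, $\langle a,b\rangle$ is the mean of $a^\top b$ and $\|a\|^2=\langle a,a\rangle$. The essential supremum is $\|\cdot\|_\infty$. For two trajectories we write $\Delta a=a-a'$. The projection $\Pi_k$ keeps the $k$th block of a vector and sets the others to zero. The normal cone of a convex set $\mathcal V$ at $f$ is $N_{\mathcal V}(f)$. Differential equations hold almost everywhere.

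\section{Modelling \& preliminary analysis}\label{sec:model}
We consider $\ell$ bridges. The capacitor of bridge $k$ is floating, that is, connected only to the switches of that bridge. The averaged model is
\begin{equation}\label{eq:bridge}
C_k\dot v_k=u_k^\top i_k,\qquad e_k=v_ku_k,\qquad v_k\ge0,\qquad u_k\in\mathcal U_k .
\end{equation}
Here $i_k,e_k\in\R^{m_k}$ are the port current and voltage. The modulation set $\mathcal U_k$ is compact, convex and contains $0$. The energy $W_k:=\frac12C_kv_k^2$ satisfies
\begin{equation}\label{eq:power}
\dot W_k=e_k^\top i_k .
\end{equation}
Symbols without the index $k$ denote stacked vectors.

Fix $T>0$. A \emph{passive circuit} is a system of any finite dimension of the form
\begin{equation}\label{eq:circuit}
\dot x=(\mathcal J(t)-\mathcal R)x-\mathcal Be+E(t),\qquad i=\mathcal B^\top x,
\end{equation}
where $\mathcal R=\mathcal R^\top>0$, the matrix $\mathcal B$ is injective, and $\mathcal J=-\mathcal J^\top$ is bounded, measurable and of period $NT$ for some integer $N\ge1$. The source $E$ is always bounded and measurable.

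Equations \eqref{eq:bridge} and \eqref{eq:circuit} form a bilinear port-Hamiltonian model as in \cite{ZBOM}, normalized so that the circuit stores the energy $\frac12|x|^2$. The time dependence of $\mathcal J$ accounts for other converters in open loop. Injectivity of $\mathcal B$ says that the port currents are independent inductor currents. The simplest example is the \emph{test circuit}
\begin{equation}\label{eq:test}
\tfrac{d}{dt}i=-i-e+E .
\end{equation}

A \emph{controller} is any set of trajectories $(i,v,u)$ of \eqref{eq:bridge} on $[0,\infty)$ that is mapped into itself by the shift $t\mapsto t+T$. This allows centralized, nonsmooth and infinite-dimensional laws. It says only that the controller sees the circuit through its ports and may use a clock. A closed-loop trajectory is one that also satisfies \eqref{eq:circuit}. If $\mathcal J$ and $E$ have period $NT$, a \emph{regime} is a closed-loop trajectory on which $x$ and $v$, and hence $i$ and $e$, have that period.

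Fix a smooth $T$-periodic \emph{operating trajectory} $(\bar i,\bar e,\bar v)$ of \eqref{eq:bridge}, possibly constant, with $\bar v_k>0$ and energies $\bar W_k$. On the test circuit it corresponds to the source $\bar E:=\frac{d}{dt}\bar i+\bar i+\bar e$.

\begin{defn}\label{def:uc}
A controller is \emph{unconditionally convergent} if it has the following two properties.
\begin{itemize}
\item[U1)] For every $N$, and every passive circuit and source of period $NT$, a regime exists and all regimes have the same $x$.
\item[U2)] For each $\gamma>0$ there is $w(\gamma)\in\R^\ell$ with the following property. If a sequence of regimes of \eqref{eq:test} has uniformly bounded sources $E^j$, with $E^j=\gamma\bar E$ on $[0,jT)$, then its energies satisfy $W^j(jT)\to w(\gamma)$.
\end{itemize}
\end{defn}
Property U2 says that the capacitors forget a bounded disturbance once the source has returned to a multiple of its nominal waveform. The definition is deliberately weak, which strengthens the necessity result. The controller that we construct satisfies much more.

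A \emph{design} is a linear system with smooth $T$-periodic coefficients,
\begin{equation}\label{eq:design}
\dot s=As+B\,\delta i,\qquad \delta e=Hs+D\,\delta i,\qquad \delta W_k=c_k^\top s,
\end{equation}
all of whose solutions satisfy the linearization of \eqref{eq:power}:
\begin{equation}\label{eq:linpower}
\tfrac{d}{dt}\delta W_k=\bar e_k^\top\delta i_k+\bar i_k^\top\delta e_k .
\end{equation}
One obtains a design by linearizing \eqref{eq:bridge} in closed loop with any smooth, periodic, dynamic feedback of $(i,v)$. We make the following assumption throughout.

\begin{assum}\label{ass}
There is a smooth $T$-periodic matrix $P=P^\top>0$ such that $\frac{d}{dt}\frac12s^\top Ps\le\delta e^\top\delta i$ on all solutions of \eqref{eq:design}. Every solution with $\delta i\equiv0$ and $\delta e\equiv0$ tends to zero.
\end{assum}

We define the \emph{apparent energy}, the \emph{apparent voltage} and the \emph{reserve} of bridge $k$ by
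\begin{equation}\label{eq:apparent}
\hat W_k:=\tfrac12c_k^\top P^{-1}c_k,\qquad \hat v_k:=\sqrt{2\hat W_k/C_k},\qquad W_k^0:=\bar W_k-\hat W_k .
\end{equation}

\begin{prop}[Scaling modes]\label{prop:modes}
\emph{(a)} The interconnection of \eqref{eq:design} with any passive circuit is exponentially stable.

\emph{(b)} The function $s=P^{-1}c_k$ solves \eqref{eq:design} with $\delta i=\Pi_k\bar i$ and $\delta e=\Pi_k\bar e$. The reserve $W_k^0$ is constant.
\end{prop}
\begin{proof}
(a) With zero source, $V=\frac12|\delta x|^2+\frac12s^\top Ps$ satisfies $\dot V\le-\delta x^\top\mathcal R\,\delta x$. Take a Floquet solution with multiplier $\chi$, and sum $V$ over its real and imaginary parts. This sum is multiplied by $|\chi|^2$ in each period. If $|\chi|\ge1$, then $|\chi|=1$ and $\delta x\equiv0$. Hence $\delta i\equiv0$, and $\delta e\equiv0$ because $\mathcal B$ is injective. Assumption~\ref{ass} gives $s\to0$, a contradiction.

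(b) Change coordinates so that $P=I$. Write \eqref{eq:design} as
\[
\col(-\dot s,\delta e)=M\col(s,\delta i),\qquad M:=\begin{bmatrix}-A&-B\\H&D\end{bmatrix}.
\]
Passivity means $M+M^\top\ge0$. Put $a:=\col(c_k,\Pi_k\bar i)$ and $g:=\col(-\dot c_k,\Pi_k\bar e)$. Identity \eqref{eq:linpower} says that $M^\top a=-g$. Therefore
\[
0\le a^\top Ma=-a^\top g=c_k^\top\dot c_k-\bar e_k^\top\bar i_k=-\dot W_k^0 .
\]
Since $W_k^0$ is periodic, it is constant and $a^\top Ma=0$. Hence $(M+M^\top)a=0$, so $Ma=g$, as claimed.
\end{proof}

By (a), the design has a unique periodic response $(\delta i,\delta W)$ on the test circuit to each source $\delta E$ of period $NT$. By (b), the response to $\Pi_k\bar E$ has $\delta W_k=2\hat W_k$. In particular, the apparent energy does not depend on the choice of $P$.

\begin{defn}\label{def:realize}
A controller \emph{realizes} the design if, for every $N$ and every $\delta E$ of period $NT$, the regimes of \eqref{eq:test} with source $\bar E+\varepsilon\,\delta E$ satisfy
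\[
i=\bar i+\varepsilon\,\delta i+o(\varepsilon),\qquad W=\bar W+\varepsilon\,\delta W+o(\varepsilon),
\]
uniformly in time. The design is \emph{decentralized} if, in these responses, $\delta E_k=0$ implies $\delta i_k=0$.
\end{defn}
Thus a decentralized design is one whose measured admittance is block diagonal.

\begin{lem}\label{lem:W}
In a decentralized design, $\delta E_k=0$ also implies $\delta W_k=0$.
\end{lem}
\begin{proof}
We have $\delta i_k=\delta e_k=0$, so $\delta W_k$ is a constant by \eqref{eq:linpower}. Consider the source of period $2jNT$ that equals $\delta E$ on the first half of the period and zero on the second. Its response $\delta W_k^j$ is constant for the same reason. By exponential stability, $\delta W_k^j(jNT)\to\delta W_k$ and $\delta W_k^j(2jNT)\to0$.
\end{proof}

\begin{rem}\label{rem:pbc}\textbf{(Passivity-based designs).}
For one bridge, \eqref{eq:bridge} gives
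\[
\delta e^\top\delta i-\tfrac{d}{dt}\tfrac12C\,\delta v^2=\delta u^\top(\bar v\,\delta i-\bar i\,\delta v).
\]
The last factor is the passive output of \cite{ZBOM}, up to sign. Let $\delta u$ be generated from it by a passive filter with storage matrix $P_c>0$, such as a PI, a leaky PI or a resonant filter. Then $P=\operatorname{diag}(C,P_c)$ and $c=\col(C\bar v,0)$. Hence $\hat v=\bar v$ and the reserve is zero.
\end{rem}

\section{Limits of large-signal stability}\label{sec:limits}
We first show how much is forced by uniqueness of the periodic response alone.

\begin{prop}[Rigidity]\label{prop:rigid}
Let a controller satisfy U1. For regimes of the test circuit with a common period $NT$:
\begin{itemize}
\item[\emph{(a)}] any two satisfy $\langle\Delta e,\Delta i\rangle\ge0$;
\item[\emph{(b)}] multiplying $E$ by $\gamma>0$ multiplies $i$ and $e$ by $\gamma$;
\item[\emph{(c)}] $i_k$ depends only on $E_k$.
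\end{itemize}
\end{prop}
\begin{proof}
(a) Suppose that $\langle\Delta e,\Delta i\rangle<0$. We build a passive circuit that supports both trajectories. For $r>0$ put $\psi:=\frac{d}{dt}\Delta i+r\Delta i+\Delta e$, which is bounded. Let $q$ be the periodic solution of
\[
\dot q=-2rq-2\psi^\top\Delta i .
\]
As $r\to0$, both $rq$ and $\dot q$ stay bounded, while the mean of $rq$ tends to $-\langle\Delta e,\Delta i\rangle>0$. So we can fix $r$ such that $q>0$ everywhere. Put $b:=-\psi/\sqrt q$. Consider the circuit with state $(\iota,\xi)$, port current $\iota$ and port voltage $e_{\rm p}$ given by
\[
\dot\iota=-r\iota-b\xi-e_{\rm p}+\big(\tfrac{d}{dt}i'+ri'+e'\big),\qquad
\dot\xi=b^\top\iota-r\xi-b^\top i' .
\]
It has the form \eqref{eq:circuit}, with $\mathcal R=rI$ and period $NT$. Substitution shows that $(\iota,\xi,e_{\rm p})$ can be either $(i',0,e')$ or $(i,\sqrt q,e)$. This contradicts U1.

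(b) By U1 the map $S(E):=E-2i$ is well defined. From \eqref{eq:test} and (a),
\begin{equation}\label{eq:nonexp}
\|S(E)-S(E')\|^2=\|\Delta E\|^2-4\langle\Delta e,\Delta i\rangle\le\|\Delta E\|^2 .
\end{equation}
Since $W_k$ is periodic, $\langle e_k,i_k\rangle=0$, and the same computation gives
\begin{equation}\label{eq:iso}
\|\Pi_kS(E)\|=\|\Pi_kE\|\qquad\text{for all }k .
\end{equation}
Together these imply $\langle S(E),S(E')\rangle\ge\langle E,E'\rangle$. Hence
\[
\|S(\gamma E)-\gamma S(E)\|^2=2\gamma^2\|E\|^2-2\gamma\langle S(\gamma E),S(E)\rangle\le0 .
\]
So $i$ scales, and $e$ scales by \eqref{eq:test}.

(c) By \eqref{eq:iso}, only the $k$th block of $S(\Pi_kE)$ is nonzero, and
\[
\|S(E)-S(\Pi_kE)\|^2=\|\Pi_kS(E)-S(\Pi_kE)\|^2+\|E-\Pi_kE\|^2 .
\]
By \eqref{eq:nonexp}, the first term on the right vanishes.
\end{proof}

\begin{prop}[Necessary conditions]\label{prop:nec}
If an unconditionally convergent controller realizes the design, then the design is decentralized and, for all $k$ and $t$,
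\begin{equation}\label{eq:nec}
\hat v_k\le\bar v_k,\qquad \bar e_k\in\hat v_k\,\mathcal U_k .
\end{equation}
\end{prop}
\begin{proof}
Decentralization follows from Proposition~\ref{prop:rigid}(c) and Definition~\ref{def:realize}.

Let $E^j$ have period $2jT$ and equal $\gamma\bar E$ on $[0,jT)$ and $\bar E$ on $[jT,2jT)$. By U2 and shift invariance, its regimes satisfy
\[
W^j(jT)-W^j(0)\to w(\gamma)-w(1).
\]
Replace $E^j$ by $\theta E^j$, with $\theta>0$. By Proposition~\ref{prop:rigid}(b) and \eqref{eq:power}, the left side is multiplied by $\theta^2$. Therefore
\[
w(\theta\gamma)-w(\theta)=\theta^2\big(w(\gamma)-w(1)\big).
\]
Exchanging $\theta$ and $\gamma$ and subtracting gives
\[
(\theta^2-1)\big(w(\gamma)-w(1)\big)=(\gamma^2-1)\big(w(\theta)-w(1)\big).
\]
So $w(\gamma)=w(1)+(\gamma^2-1)\kappa$ for a constant vector $\kappa$.

A regime of period $T$ with source $\gamma\bar E$ has port variables $(\gamma\bar i,\gamma\bar e)$. By U2, applied to a constant sequence, its energy at time zero is $w(\gamma)$. Its energy at time $t$ is then
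\[
W^\gamma(t)=\bar W(t)+(\gamma^2-1)\big[\kappa+\bar W(t)-\bar W(0)\big].
\]
Differentiate at $\gamma=1$. Twice the bracket is the response $\delta W$ to $\delta E=\bar E$. By Lemma~\ref{lem:W} and Proposition~\ref{prop:modes}(b), this response is $2\hat W$. Thus
\begin{equation}\label{eq:law}
W^\gamma=W^0+\gamma^2\hat W\qquad\text{for all }\gamma>0 .
\end{equation}
Energies are nonnegative, so letting $\gamma\to0$ gives $W_k^0\ge0$. This is the first condition. Next, $\gamma\bar e_k\in\sqrt{2W_k^\gamma/C_k}\;\mathcal U_k$ by \eqref{eq:bridge}, at all times by continuity. Dividing by $\gamma$ and letting $\gamma\to\infty$ gives the second.
\end{proof}

\begin{rem}\textbf{(The scaling cannot be designed away).}
In \cite[Section 4]{ZBOM} the steady state of the PID-PBC is proportional to the strength of the source. For floating capacitors, Proposition~\ref{prop:rigid}(b) shows that every controller with property U1 has this feature. None can hold a current or a power at a nonzero value independently of the source. Setting a harmonic to zero is compatible with scaling, and we do so in Section~\ref{sec:app}.
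\end{rem}

\begin{rem}\textbf{(Passivity of the design).}
Differentiating Proposition~\ref{prop:rigid}(a) gives $\langle\delta e,\delta i\rangle\ge0$. So passivity on periodic signals is itself necessary. Assumption~\ref{ass} adds detectability and a smooth, positive definite storage function.
\end{rem}

\section{Lossless saturating design}\label{sec:design}
In this section and the next, the design is decentralized and satisfies
\begin{equation}\label{eq:suf}
0<\hat v_k\le\bar v_k,\qquad \bar e_k/\hat v_k\in\inte\mathcal U_k\qquad\text{for all }k\text{ and }t .
\end{equation}
We drop the index $k$ when dealing with one bridge. We also drop the symbol $\delta$ in the next statement, because the linear equations will be applied to large signals.

\begin{prop}[Normal form]\label{prop:normal}
The design has the same periodic responses as $\ell$ uncoupled designs, one for each bridge. Each of them satisfies Assumption~\ref{ass} with $P=I$, has a state $z=\col(\nu,\eta)$ with $\nu\in\R$, has energy output $\bar\nu\nu$, and reads
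\begin{equation}\label{eq:normal}
\dot\nu=\bar f^\top p+\bar\rho^\top Ky,\qquad \col(-\dot\eta,e)=\nu\bar f+Ky .
\end{equation}
Here $K$ is smooth and $T$-periodic, $K+K^\top\ge0$, and
\[
\bar\nu:=\sqrt{2\hat W},\quad \bar\rho:=\col(0,\bar i/\bar\nu),\quad \bar f:=\col(0,\bar e/\bar\nu),\quad p:=\col(\eta,i),\quad y:=p-\nu\bar\rho .
\]
\end{prop}
\begin{proof}
Fix $k$ and close every other port on the test circuit with zero source. This gives a design for bridge $k$, with storage matrix $\operatorname{diag}(P,I)$ and the same apparent energy. It is detectable by Proposition~\ref{prop:modes}(a). By decentralization and Lemma~\ref{lem:W}, it reproduces $\delta i_k$ and $\delta W_k$.

Change coordinates so that the storage matrix is $I$. Then $|c|=\bar\nu>0$. Prepend a decoupled state $\dot s_0=-s_0$, so that $c$ is orthogonal to the first coordinate vector. The Householder reflection that exchanges this vector with $c/|c|$ is smooth and periodic. After applying it we have $c=\col(\bar\nu,0)$, and the storage matrix is still $I$.

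Use $M$, $a$ and $g$ from the proof of Proposition~\ref{prop:modes}. Since $\bar\nu\dot{\bar\nu}=\bar e^\top\bar i$,
\[
a=\bar\nu\col(1,\bar\rho),\qquad g=\bar\nu\col(-\bar\rho^\top\bar f,\bar f).
\]
Let $K$ be $M$ without its first row and column. The lower rows of $Ma=g$ give the second equation of \eqref{eq:normal}. Applying $a^\top M=-g^\top$ to $\col(\nu,p)$ gives
\[
-\dot\nu+\bar\rho^\top(\nu\bar f+Ky)=\nu\bar\rho^\top\bar f-\bar f^\top p,
\]
which is the first.
\end{proof}

The last block of $y$ is $(\bar\nu i-\bar i\nu)/\bar\nu$. So every such design is a passive filter acting on the usual passive output of a virtual capacitor with state $\nu$. The linear system dissipates the power $y^\top Ky$, which a lossless bridge cannot do. We return this power to the virtual capacitor, and we saturate in a way that commutes with scaling.

Choose any $\beta>0$ and put
\[
\mathcal V:=\{f_\eta:|f_\eta|\le\beta\}\times C^{-1/2}\mathcal U,\qquad \phi(t,\rho):=\bar f+K(\rho-\bar\rho).
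\]
By \eqref{eq:suf}, $\bar f(t)\in\inte\mathcal V$ for all $t$. Define the saturation of $\phi$ by
\begin{equation}\label{eq:Phi}
\Phi(t,\rho):=\{f\in\mathcal V:\ f=\phi(t,\rho-\lambda)\text{ for some }\lambda\in N_{\mathcal V}(f)\}.
\end{equation}
Its range is $\mathcal V_t:=\mathcal V\cap(\bar f+\operatorname{im}K)$. Put $h(t,p):=\max_{f\in\mathcal V_t}p^\top f$ and $\mu:=\max_{f\in\mathcal V}|f|$.

The controller has state $z=\col(\nu,\eta)$, with $\nu\ge0$, and is given by
\begin{equation}\label{eq:ctrl}
\begin{aligned}
&\dot\nu=p^\top f,\quad \col(-\dot\eta,e)=\nu f,\quad f\in\Phi(t,p/\nu)&&\text{if }\nu>0,\\
&h(t,p)\le\dot\nu\le\mu|p|,\quad \dot\eta=0,\quad e=0&&\text{if }\nu=0 .
\end{aligned}
\end{equation}
The modulation is $u=e/v$, with $u=0$ if $v=0$. The second line acts as an ideal diode across the virtual capacitor. The initial state is any $z$ with $\nu\ge0$ and
\begin{equation}\label{eq:energy}
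\tfrac12Cv^2=W^0+\tfrac12|z|^2 .
\end{equation}
Such a state exists when the capacitor holds at least its reserve.

\begin{lem}\label{lem:Phi}
The map $\Phi$ has nonempty compact convex values and a closed graph, and it is monotone in $\rho$. If $\phi(t,\rho)\in\inte\mathcal V$, then $\Phi(t,\rho)=\{\phi(t,\rho)\}$. If $f\in\Phi(t,\rho)$ and $(f-\bar f)^\top(\rho-\bar\rho)=0$, then $f=\phi(t,\rho)$ and $(\rho-\bar\rho)^\top K(\rho-\bar\rho)=0$.
\end{lem}
\begin{proof}
For fixed $t$ we have $\Phi^{-1}=\phi^{-1}+N_{\mathcal V}$. A sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other \cite{Rock}. The point $\bar f$ verifies this condition. A maximal monotone operator with bounded range has nonempty closed convex values everywhere \cite{Brezis}.

Let $f\in\Phi(t,\rho)$ have multiplier $\lambda$. Suppose that $\mathcal V$ contains the ball of radius $\epsilon>0$ about $\phi(t,\sigma)$, and put $q:=\rho-\lambda-\sigma$. Then
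\begin{equation}\label{eq:strict}
(f-\phi(t,\sigma))^\top(\rho-\sigma)=(f-\phi(t,\sigma))^\top\lambda+q^\top Kq\ge\epsilon|\lambda|+q^\top Kq .
\end{equation}
Taking $\sigma=\rho$ gives $\lambda=0$, and so the second claim. Taking $\sigma=\bar\rho$ gives the third. It also shows that $\lambda$ is bounded when $\rho$ is bounded, uniformly in $t$. We can therefore pass to the limit in \eqref{eq:Phi}, and the graph is closed.
\end{proof}

We call a solution \emph{unsaturated} if $\nu>0$ and $\phi(t,p/\nu)\in\inte\mathcal V$ at all times. In that region \eqref{eq:ctrl} reads
\begin{equation}\label{eq:unsat}
\dot\nu=\bar f^\top p+\bar\rho^\top Ky+\frac{y^\top Ky}{\nu},\qquad \col(-\dot\eta,e)=\nu\bar f+Ky .
\end{equation}
The operating trajectory, with $\bar z:=\col(\bar\nu,0)$, is an unsaturated solution on which $y=0$. The added term is of second order there, so the linearization is exactly \eqref{eq:normal}.

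For the closed loop, put $X:=\col(x,z_1,\dots,z_\ell)$. Its state space is the closed convex cone $\mathcal X:=\{X:\nu_k\ge0\text{ for all }k\}$.

\begin{prop}[Well-posedness and incremental passivity]\label{prop:wp}
For every passive circuit, every source and every $X(0)\in\mathcal X$, the system \eqref{eq:circuit}, \eqref{eq:ctrl} has a unique solution on $[0,\infty)$. It satisfies \eqref{eq:bridge}, including $u_k\in\mathcal U_k$, and \eqref{eq:energy}. Any two trajectories of \eqref{eq:ctrl} satisfy
\begin{equation}\label{eq:d}
d:=\Delta e^\top\Delta i-\tfrac{d}{dt}\tfrac12|\Delta z|^2\ge0 .
\end{equation}
If one of them is the operating trajectory and $d\equiv0$, then the other solves the linear system \eqref{eq:normal}.
\end{prop}
\begin{proof}
\emph{Existence.} Extend \eqref{eq:ctrl} to $\nu<0$ by $\dot\nu=\mu|p|$, $\dot\eta=0$, $e=0$. The set of admissible pairs $(\dot z,e)$ is nonempty, compact and convex, and it grows at most linearly in $(z,i)$. We check that its graph is closed. By Lemma~\ref{lem:Phi} and boundedness of $\mathcal V$, only the lower bound on $\dot\nu$ at $\nu=0$ needs proof.

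Let $(t_j,\nu_j,p_j)\to(t,0,p)$, and fix $\sigma$ with $\phi(t,\sigma)\in\inte\mathcal V$. For large $j$ we have $\phi(t_j,\sigma)\in\Phi(t_j,\sigma)$. If $\nu_j>0$, monotonicity gives
\[
(f_j-\phi(t_j,\sigma))^\top(p_j-\nu_j\sigma)\ge0 .
\]
If $\nu_j\le0$, then $\dot\nu_j\ge p_j^\top\phi(t_j,\sigma)$ by definition. In both cases $\liminf\dot\nu_j\ge p^\top\phi(t,\sigma)$. The points $\phi(t,\sigma)$ in question are dense in $\mathcal V_t$, because $\bar f\in\inte\mathcal V$. So $\liminf\dot\nu_j\ge h(t,p)$.

The closed loop is thus a differential inclusion with nonempty compact convex values that is measurable in $t$, upper semicontinuous in $X$ and of linear growth. Such an inclusion has global solutions \cite[\S5]{Deimling}. They remain in $\mathcal X$, since $\dot\nu\ge0$ where $\nu<0$. Almost everywhere on the set where $\nu=0$ we have $\dot\nu=0$, and hence
\begin{equation}\label{eq:zero}
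\dot z=0,\qquad e=0,\qquad h(t,p)\le0 .
\end{equation}

\emph{Physical constraints.} Both lines of \eqref{eq:ctrl} give $z^\top\dot z=e^\top i$. So the function $v\ge0$ defined by \eqref{eq:energy} satisfies $C\dot v=u^\top i$ where $v>0$. Both sides vanish almost everywhere where $v=0$. Since $W^0\ge0$, we have $\nu\le\sqrt C\,v$. Therefore $e\in\nu C^{-1/2}\mathcal U\subset v\,\mathcal U$, because $\mathcal U$ is convex and contains $0$.

\emph{Incremental passivity.} If $\nu,\nu'>0$, substitution of \eqref{eq:ctrl} gives
\begin{equation}\label{eq:persp}
\begin{aligned}
d&=(p-p')^\top(\nu f-\nu'f')-(\nu-\nu')(p^\top f-p'^\top f')\\
&=\nu\nu'\,(f-f')^\top\Big(\frac p\nu-\frac{p'}{\nu'}\Big)\ge0 .
\end{aligned}
\end{equation}
If $\nu=0<\nu'$, then \eqref{eq:zero} gives $d=-\nu'p^\top f'\ge-\nu'h(t,p)\ge0$. If $\nu=\nu'=0$, then $d=0$. Adding the circuit, we obtain
\begin{equation}\label{eq:contr}
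\tfrac{d}{dt}\tfrac12|\Delta X|^2\le-\Delta x^\top\mathcal R\,\Delta x+\Delta x^\top\Delta E .
\end{equation}
This proves uniqueness.

\emph{The case of equality.} Let the primed trajectory be the operating one, and let $d\equiv0$. Where $\nu>0$, Lemma~\ref{lem:Phi} and \eqref{eq:persp} give $f=\phi(t,p/\nu)$ and $y^\top Ky=0$. So \eqref{eq:normal} holds there. Where $\nu=0$, we have $p^\top\bar f=0$ and $h(t,p)\le0$. Since $\bar f+Kq\in\mathcal V_t$ for all small $q$, it follows that $K^\top p=0$. Then $Kp=0$, because $K+K^\top\ge0$. As $y=p$, both right-hand sides of \eqref{eq:normal} vanish, in agreement with \eqref{eq:zero}.
\end{proof}

\begin{rem}\textbf{(Implementation).}
If $K+K^\top>0$, then $\Phi^{-1}$ is strongly monotone, so $\Phi$ is single-valued and Lipschitz in $\rho$. Otherwise $\Phi$ may be set-valued during saturation, like a relay. Proposition~\ref{prop:wp} shows that the closed-loop solution is still unique.
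\end{rem}

\section{Global exponential stability}\label{sec:ges}
Inequality \eqref{eq:contr} contains no damping of the controller states. The missing decay comes from scaling: if $X$ solves the closed loop with source $E$, then $\gamma X$ solves it with source $\gamma E$, for every $\gamma>0$.

We say that a circuit and a source of period $NT$ \emph{support} the operating trajectory if \eqref{eq:circuit} has a solution of that period with $e=\bar e$ and $i=\bar i$.

\begin{prop}[Global convergence]\label{prop:ges}
Consider \eqref{eq:ctrl} in closed loop with a passive circuit of period $NT$.
\begin{itemize}
\item[\emph{(a)}] There are $c,\alpha>0$ such that $|X(t)|\le ce^{-\alpha t}|X(0)|+c\|E\|_\infty$ for every source. Any two solutions with the same source satisfy $\Delta x\to0$.
\item[\emph{(b)}] Every source of period $NT$ admits a solution of period $NT$.
\item[\emph{(c)}] If that solution is locally exponentially stable, then it is GES on $\mathcal X$.
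\item[\emph{(d)}] If the circuit and a source support the operating trajectory, then the corresponding solution is GES. Every source of period $NT$ that is close enough to this source in $\|\cdot\|_\infty$, and every positive multiple of such a source, has an unsaturated GES periodic solution.
\end{itemize}
\end{prop}
\begin{proof}
By \eqref{eq:contr},
\begin{equation}\label{eq:lip}
|\Delta X(t)|\le|\Delta X(0)|+\int_0^t|\Delta E| .
\end{equation}
In particular the flow maps are nonexpansive.

(a) First let $E=0$. Then $X=0$ is a solution, so $|X|$ is nonincreasing on every solution. Let $\Lambda$ be the limit set of a sequence $X(jNT)$. It is nonempty, compact and mapped into itself by the period map, and $|X|$ is constant on it. By \eqref{eq:contr}, solutions that start in $\Lambda$ have $x\equiv0$. Hence they have $i\equiv0$, $e\equiv0$ and constant $|z_k|$.

Compare each bridge of such a solution with its operating trajectory. This comparison does not involve the circuit. Since $\frac{d}{dt}\frac12|\bar z_k|^2=\bar e_k^\top\bar i_k$, inequality \eqref{eq:d} becomes
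\[
d_k=\tfrac{d}{dt}\big(\bar z_k^\top z_k\big)\ge0 .
\]
Start at a point of $\Lambda$ that maximizes $\sum_k\bar z_k(0)^\top z_k$. The sum cannot increase over any number of periods, so $d_k\equiv0$ for all $k$. By Proposition~\ref{prop:wp}, each $z_k$ solves \eqref{eq:normal} with zero port variables. By detectability it tends to zero. Its norm is constant, so $\Lambda=\{0\}$.

Thus all solutions with $E=0$ tend to zero. By \eqref{eq:lip}, the convergence is uniform on the unit sphere of $\mathcal X$. By scaling, $|X(\tau)|\le\frac14|X(0)|$ on all of $\mathcal X$, for every large enough multiple $\tau$ of $NT$. For a general source, \eqref{eq:lip} then gives
\begin{equation}\label{eq:far}
|X(\tau)|\le\tfrac14|X(0)|+\tau\|E\|_\infty .
\end{equation}
Iterating, and using \eqref{eq:lip} between multiples of $\tau$, proves the bound. For two solutions with the same source, $\Delta x$ is square integrable by \eqref{eq:contr} and has a bounded derivative. So it tends to zero.

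(b) A nonexpansive self-map of a closed convex subset of a Hilbert space has a fixed point if it has a bounded orbit \cite{BP}. Apply this to the period map.

(c) Let $X_0$ be the initial state of the periodic solution, and let $\Psi$ be the flow map over time $\tau$. Put $R:=|X-X_0|$. By local exponential stability, we can choose $\tau$ and $r>0$ so that \eqref{eq:far} holds and
\[
|\Psi(X)-X_0|\le R/2\qquad\text{for }R\le r .
\]
For $R>r$, let $X'$ be the point of the segment from $X_0$ to $X$ at distance $r$ from $X_0$. It belongs to $\mathcal X$, and
\[
|\Psi(X)-X_0|\le|X-X'|+|\Psi(X')-X_0|\le R-r/2 .
\]
Finally, \eqref{eq:far} gives $|\Psi(X)-X_0|\le R/4+c'$ for some $c'\ge r$. This is at most $R/2$ when $R\ge4c'$. The three estimates together give $|\Psi(X)-X_0|\le(1-r/(8c'))R$ on all of $\mathcal X$. With \eqref{eq:lip}, this is global exponential stability.

(d) The solution is unsaturated. Its linearization is exponentially stable, by \eqref{eq:unsat} and Proposition~\ref{prop:modes}(a). Near this solution, the period map is continuously differentiable in the initial state and in $E\in L^\infty$. By the implicit function theorem, nearby sources have a periodic solution that depends differentiably on $E$. It remains unsaturated and locally exponentially stable. Now use (c) and scaling.
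\end{proof}

We can now state the main result. Decentralization and \eqref{eq:suf} are no longer standing assumptions.

\begin{thm}[Large-signal realization of passive designs]\label{thm:main}
Consider the bridges \eqref{eq:bridge} and a design that satisfies Assumption~\ref{ass}, with apparent voltages \eqref{eq:apparent}.
\begin{itemize}
\item[\emph{(i)}] If some unconditionally convergent controller realizes the design, then the design is decentralized and, for all $k$ and $t$,
\[
\hat v_k\le\bar v_k,\qquad \bar e_k\in\hat v_k\,\mathcal U_k .
\]
\item[\emph{(ii)}] If the design is decentralized and, for all $k$ and $t$,
\[
0<\hat v_k\le\bar v_k,\qquad \bar e_k\in\hat v_k\inte\mathcal U_k,
\]
then the controller \eqref{eq:ctrl}, initialized by \eqref{eq:energy}, realizes it and is unconditionally convergent. It respects the modulation limits, is incrementally passive, and has properties \emph{(a)--(d)} of Proposition~\ref{prop:ges} on every passive circuit.
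\end{itemize}
\end{thm}
\begin{proof}
Part (i) is Proposition~\ref{prop:nec}. In part (ii) it remains to check Definitions~\ref{def:uc} and~\ref{def:realize}.

Property U1 follows from Proposition~\ref{prop:ges}(a) and (b). On a regime, $|X|$ is periodic by \eqref{eq:energy}, so $|X(0)|\le c\|E\|_\infty$. The initial states in U2 are therefore bounded. By Proposition~\ref{prop:ges}(d) and scaling, the solution $\gamma\col(\bar i,\bar z)$ with source $\gamma\bar E$ is GES. Hence U2 holds with $w(\gamma)=W^0+\gamma^2\hat W(0)$.

For small $\varepsilon$, the source $\bar E+\varepsilon\,\delta E$ has a GES periodic solution, so all its regimes have the same $i$ and $W$ as that solution. The derivative of that solution at $\varepsilon=0$ is the periodic response of \eqref{eq:normal}, and \eqref{eq:energy} gives $\delta W=\bar\nu\,\delta\nu$. By Proposition~\ref{prop:normal}, this is the response of the design.
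\end{proof}

\begin{rem}\textbf{(Performance).}
Every solution in Proposition~\ref{prop:ges}(d) eventually converges at any rate admitted by the linearized loop. Under condition (ii), global stability and saturation cost nothing in small-signal performance.
\end{rem}

\begin{rem}\textbf{(Parameter uncertainty).}
The controller uses no circuit parameter. The capacitance enters the $X$-dynamics only through $\mathcal V$. Suppose we know only that $C_{\min}\le C\le C_{\max}$. We can build $\mathcal V$ with $C_{\max}$, provided $\bar f$ remains interior, and start with $|z|^2\le C_{\min}v^2$. The quantity $\frac12Cv^2-\frac12|z|^2$ is conserved and nonnegative, so $u\in\mathcal U$ and Proposition~\ref{prop:ges} still hold. Only the capacitor voltage differs from its nominal waveform. The same applies if the capacitor starts below its reserve.
\end{rem}

\begin{rem}\textbf{(Capacitor leakage).}
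If $W^0=0$ and $C$ is known, the controller can store only the direction of $z$ and read its length $\sqrt C\,v$ from the measured voltage, as long as $v>0$. An unknown conductance $G>0$ across the capacitor then adds $-(G/C)z$ to $\dot z$. The right side of \eqref{eq:contr} gains the term $-(G/C)|\Delta z|^2$. So with leakage in every bridge, any two such solutions with the same source approach each other exponentially. Theorem~\ref{thm:main} itself concerns $G=0$.
\end{rem}

\section{Applications}\label{sec:app}

\subsection{Active capacitor}
Consider one half-bridge, so that $\mathcal U=[0,1]$, at the constant operating point $\bar i=0$, $0<\bar e<\bar v$. It is to emulate a capacitance $C_{\rm e}$, so the design is
\[
\dot s=\delta i,\qquad \delta e=s/C_{\rm e},\qquad \delta W=\bar e\,s .
\]
Assumption~\ref{ass} holds for every $C_{\rm e}>0$, with $P=1/C_{\rm e}$. A small-signal test therefore sets no limit on $C_{\rm e}$. The apparent energy is $\frac12C_{\rm e}\bar e^2$. By Theorem~\ref{thm:main}, an unconditionally convergent realization requires
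\[
C\le C_{\rm e}\le C\,\bar v^2/\bar e^2 ,
\]
and one exists if, in addition, the first inequality is strict. Emulating more stored energy than the bridge has is incompatible with the certificate, whatever the controller.

\subsection{Modular multilevel converter}

\subsubsection{Modelling \& preliminary analysis}
In the arm-averaged model, each of the six arms is a bridge \eqref{eq:bridge} with $\mathcal U=[0,1]$. The arm inductors and the ac and dc grids form a passive circuit. We assume that there is a path for the zero-sequence current, so that $\mathcal B$ is injective. The grids may be unbalanced and their sources distorted.

Let $\omega:=2\pi/T$, and let $\mathcal H\subset\{2,3,\dots\}$ be a finite set of harmonics to be removed from the arm currents. Taking $2\in\mathcal H$ removes the dominant circulating current.

\subsubsection{Control design}
For each arm choose a smooth $T$-periodic waveform $m(t)\in(0,1)$, a gain $r\ge0$, a bound $\beta>0$ and nonzero vectors $b_n\in\R^2$, $n\in\mathcal H$. Let $b:=\col(b_n)$, and let $\Omega$ be block diagonal with blocks $n\omega\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. Use the controller \eqref{eq:ctrl} with
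\begin{equation}\label{eq:mmcdata}
W^0=0,\qquad \bar\rho=0,\qquad \bar f=\col\big(0,m/\sqrt C\big),\qquad K=\begin{bmatrix}-\Omega&-b\\b^\top&r\end{bmatrix}.
\end{equation}
By \eqref{eq:energy} and \eqref{eq:unsat}, its unsaturated form is
\begin{equation}\label{eq:mmc}
\dot\eta=\Omega\eta+b\,i,\qquad u=\frac{m(t)\sqrt{v^2-|\eta|^2/C}+r\,i+b^\top\eta}{v}.
\end{equation}
This is direct modulation with a proportional--resonant current controller, with one change: the energy of the resonators is subtracted from that of the capacitor in the feedforward term.

\begin{prop}[GES of the MMC]\label{prop:mmc}
For all these parameter choices, the controller keeps the insertion indices in $[0,1]$ and has properties \emph{(a)--(c)} of Proposition~\ref{prop:ges} on every passive circuit. Suppose the circuit and source have period $T$. Then every unsaturated $T$-periodic solution is GES, and its arm currents contain no harmonic in $\mathcal H$. Such a solution persists under small changes of $\mathcal R$ and of the $T$-periodic source.
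\end{prop}
\begin{proof}
Linearize an arm along any unsaturated periodic trajectory, and put $\varrho:=i/\nu$. We obtain
\begin{gather*}
\delta\dot\nu=\big(m/\sqrt C+2r\varrho\big)\delta i-r\varrho^2\delta\nu,\qquad
\delta\dot\eta=\Omega\,\delta\eta+b\,\delta i,\\
\delta e=m\,\delta\nu/\sqrt C+b^\top\delta\eta+r\,\delta i .
\end{gather*}
This system is passive, because
\[
\delta e\,\delta i-\tfrac{d}{dt}\tfrac12|\delta z|^2=r(\delta i-\varrho\,\delta\nu)^2 .
\]
To check detectability, let $\delta i\equiv\delta e\equiv0$. Then $\delta\nu$ tends to a constant, and $b^\top\delta\eta$ is periodic with zero mean. Since $m$ has positive mean, the constant is zero. So $b^\top\delta\eta\equiv0$. The resonators have distinct frequencies and $b_n\ne0$, hence $\delta\eta\equiv0$.

The data \eqref{eq:mmcdata} are the normal form \eqref{eq:normal} at a no-load trajectory, with $\bar i=0$, $\bar v>0$ constant and $\bar e=m\bar v$. The computation above, with $\varrho=0$, verifies Assumption~\ref{ass}. Condition \eqref{eq:suf} holds because $\hat v=\bar v$ and $0<m<1$. So Propositions~\ref{prop:wp} and~\ref{prop:ges} apply.

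The proof of Proposition~\ref{prop:modes}(a) does not use smoothness of the coefficients. It therefore shows that every unsaturated periodic solution has an exponentially stable linearization. Proposition~\ref{prop:ges}(c) makes the solution GES, and the implicit function theorem gives persistence. Finally, a resonator at frequency $n\omega$ has a $T$-periodic solution only if its input has no $n$th harmonic.
\end{proof}

\begin{rem}\textbf{(Loaded operation).}
Let $(i_\star,e_\star,v_\star)$ be any smooth $T$-periodic arm trajectory, with $0<e_\star<v_\star$, whose current has no harmonic in $\mathcal H$. The solution $\eta_\star$ of $\dot\eta=\Omega\eta+bi_\star$ with $\eta(0)=0$ is periodic. Choose
\[
m:=\frac{e_\star-ri_\star-b^\top\eta_\star}{\sqrt{v_\star^2-|\eta_\star|^2/C}} .
\]
For small enough $r$ and $|b|$ and large enough $\beta$, we have $0<m<1$, and the trajectory is an unsaturated solution of \eqref{eq:mmc}. So it can be made GES on every $T$-periodic passive circuit that supports it. Small errors in the source or in the circuit losses move the solution, but they do not affect global stability or the exact rejection of the harmonics.
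\end{rem}

\section{Conclusions}\label{sec:concl}
For lossless bridges with floating capacitors, two things separate a passive, detectable linear design from a large-signal certificate on all passive circuits. The design must be decentralized, and its apparent energy must lie between the energy needed for modulation and the energy stored. When these conditions hold, the modulation condition strictly, one explicit controller keeps the linear response and adds saturation, incremental passivity and global exponential stability of the operating trajectory.

We have not decided the boundary case in which the apparent voltage vanishes or the modulation condition is tight at some instant. The results concern averaged models and rely on a common clock, and we report no simulations or experiments. Converters whose capacitor is an external port remain open. So do designs that are passive only on a frequency band, or only at the external terminals of the converter. Such designs need a smaller class of circuits, as Proposition~\ref{prop:rigid} shows.

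\begin{thebibliography}{99}\small
\bibitem{Harnefors16} L. Harnefors, X. Wang, A. G. Yepes, F. Blaabjerg. Passivity-based stability assessment of grid-connected VSCs---An overview. \emph{IEEE J. Emerg. Sel. Topics Power Electron.} 4, 2016.
\bibitem{Huang} L. Huang, V. H\"aberle, R. Leng, H. Xin, H. Geng, F. D\"orfler, X. He. Decentralized stability certificates for interoperability in power-electronics-dominated power systems. arXiv:2610.26527, 2026.
\bibitem{ZBOM} D. Zonetti, G. Bergna-Diaz, R. Ortega, N. Monshizadeh. PID passivity-based droop control of power converters: Large-signal stability, robustness and performance. arXiv:2101.05047, 2021.
\bibitem{SV} S. R. Sanders, G. C. Verghese. Lyapunov-based control for switched power converters. \emph{IEEE Trans. Power Electron.} 7, 1992.
\bibitem{Perez} M. P\'erez, R. Ortega, J. Espinoza. Passivity-based PI control of switched power converters. \emph{IEEE Trans. Control Syst. Technol.} 12, 2004.
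\bibitem{Hernandez} M. Hernandez-Gomez, R. Ortega, F. Lamnabhi-Lagarrigue, G. Escobar. Adaptive PI stabilization of switched power converters. \emph{IEEE Trans. Control Syst. Technol.} 18, 2010.
\bibitem{Cisneros} R. Cisneros et al. Global tracking passivity-based PI control of bilinear systems and its application to the boost and modular multilevel converters. arXiv:1503.07376, 2015.
\bibitem{Bergna} G. Bergna-Diaz, D. Zonetti, S. Sanchez, R. Ortega, E. Tedeschi. PI passivity-based control and performance analysis of MMC multiterminal HVDC systems. \emph{IEEE J. Emerg. Sel. Topics Power Electron.} 7, 2019.
\bibitem{Harnefors15} L. Harnefors, A. Antonopoulos, K. Ilves, H.-P. Nee. Global asymptotic stability of current-controlled modular multilevel converters. \emph{IEEE Trans. Power Electron.} 30, 2015.
\bibitem{Reyes} V. D. Reyes Dreke et al. Multivariable control of modular multilevel converters with convergence and safety guarantees. arXiv:2403.18371, 2024.
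\bibitem{TK} A. R. Teel, N. Kapoor. Uniting local and global controllers. \emph{European Control Conference}, 1997.
\bibitem{AP} V. Andrieu, C. Prieur. Uniting two control Lyapunov functions for affine systems. \emph{IEEE Trans. Autom. Control} 55, 2010.
\bibitem{PM} A. Pavlov, L. Marconi. Incremental passivity and output regulation. \emph{Systems Control Lett.} 57, 2008.
\bibitem{CvdS} M. K. Camlibel, A. J. van der Schaft. Port-Hamiltonian systems and monotonicity. arXiv:2206.09139, 2022.
\bibitem{SCF} R. Sepulchre, T. Chaffey, F. Forni. On the incremental form of dissipativity. arXiv:2208.04879, 2022.
\bibitem{Singer} S. Singer. Realization of loss-free resistive elements. \emph{IEEE Trans. Circuits Syst.} 37, 1990.
\bibitem{DS} V. Duindam, S. Stramigioli. Port-based asymptotic curve tracking for mechanical systems. \emph{Eur. J. Control} 10, 2004.
\bibitem{LS} C. H. Ligeikis, J. T. Scruggs. On the feasibility of self-powered linear feedback control. \emph{IEEE Trans. Autom. Control} 69, 2024.
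\bibitem{Hanus} R. Hanus, M. Kinnaert, J.-L. Henrotte. Conditioning technique, a general anti-windup and bumpless transfer method. \emph{Automatica} 23, 1987.
\bibitem{CH} J. E. Colgate, N. Hogan. Robust control of dynamically interacting systems. \emph{Int. J. Control} 48, 1988.
\bibitem{KvdS} S. Z. Khong, A. J. van der Schaft. On the converse of the passivity and small-gain theorems for input--output maps. \emph{Automatica} 97, 2018.
\bibitem{Rock} R. T. Rockafellar. On the maximality of sums of nonlinear monotone operators. \emph{Trans. Amer. Math. Soc.} 149, 1970.
\bibitem{Brezis} H. Br\'ezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{Deimling} K. Deimling. \emph{Multivalued Differential Equations}. De Gruyter, 1992.
\bibitem{BP} F. E. Browder, W. V. Petryshyn. The solution by iteration of nonlinear functional equations in Banach spaces. \emph{Bull. Amer. Math. Soc.} 72, 1966.
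\end{thebibliography}

\end{document}
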